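# Single-Integrator Focused Ion Beam Microscopy: A Sharp High-Dose Penalty of $e$ for Not Counting Ions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the standard model of focused ion beam microscopy, a Poisson number of ions with known mean strikes each pixel, and each ion releases a Poisson number of secondary electrons with mean $\eta$. Estimating $\eta$ from the total electron count gives $1+\eta$ times the mean-squared error of an oracle that knows the number of ions. Time-resolved methods reduce this penalty by also counting electron bursts. This paper determines how far it can be reduced when the instrument stores just one sum of a fixed nonlinear function of the bursts, read with arbitrarily small Gaussian noise. All penalties refer to the high-dose limit. With direct detection of separate bursts, an explicit response has penalty below $e$ at every yield, and no response and estimator achieve a smaller constant at all yields. The optimal worst-case penalty over yields up to $H$ is $e\,(1-1/(2\sqrt H)+O(H^{-2/3}))$. When the response acts on time bins of fixed dose, we find the optimal high-yield penalty in closed form and show that every monotone response has unbounded penalty. With a light-tailed, continuously distributed detector gain, the optimal high-yield penalty is again $e$ times that of time-resolved measurement.

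## I. Introduction

A focused ion beam (FIB) microscope forms an image from the secondary electrons (SEs) that ions eject from a sample. The quantity of interest at a pixel is the mean SE yield per ion, $\eta$. Ions damage the sample, so the accuracy available from a given mean number of ions, the dose $\lambda$, limits the technique.

An oracle that knows the number of incident ions has Fisher information (FI) $\lambda/\eta$. We call the high-dose ratio of the oracle's FI to that of a measurement the *penalty* of the measurement. It is the factor by which dose must be raised to match the oracle.

Time-resolved (TR) measurement was introduced in [1]. Peng, Murray-Bruce, and Goyal [2] obtained the penalties

$$
R_{\rm conv}(\eta)=1+\eta,\qquad R_{\rm TR}(\eta)=\frac{1}{1-\eta e^{-\eta}} \tag{1}
$$

for the conventional total SE count and for continuous-time TR measurement. Later work treats saturated and noisy detection [3], demonstrates the gain experimentally [4], and accounts for unknown beam current [5] and beam cross section [6].

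The estimators in [1]–[4] that have bounded penalty use at least two statistics, typically a total signal and an event count. The event count alone has penalty $e^\eta(e^\eta-1)/\eta$ [3]. The conclusion of [2] suggests that the benefit of time resolution comes wholly from the ability to estimate the number of ions. It proposes dividing a sum of nonlinearly scaled measurements by such an estimate.

We ask what the nonlinear sum can achieve by itself. The instrument we have in mind applies a fixed nonlinearity to each burst and then integrates, with no counter and no time-resolved readout. Such an instrument can have bounded penalty even though it reveals essentially nothing about the number of ions. In the worst case over yields, the additional value of counting ions is exactly a factor of $e$.

Integrating powers of a detector signal is familiar from higher-order Campbelling in neutron flux measurement [7]. The ratio of squared sensitivity to variance is a known lower bound on FI [8], and nonlinear transforms have been designed to retain FI in other counting problems [9]. Our question concerns one transform that must serve a wide range of parameter values. The lower bounds combine the change of measure of Chapman and Robbins [10] with the $1/e$ oscillation criterion for delay differential inequalities, which goes back to Myshkis (see [11]). To our knowledge, the construction and the optimal constants below are new.

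### A. Main Contributions

- *A response with bounded penalty.* For direct detection of separate bursts, an explicit response has penalty below $e$ for all $\eta>0$. We also bound its error at finite dose.
- *A matching lower bound.* No fixed response has worst-case penalty below $e$. Our response is optimal to second order over $0<\eta\le H$ as $H\to\infty$.
- *The exact cost of finite time resolution.* With dose $\delta$ per time bin, the optimal high-yield penalty is $\exp(1+\delta+W(-\delta e^{-1-\delta}))$, where $W$ is the Lambert function. No monotone response has bounded penalty.
- *Indirect detection.* If the gain per SE has a density, an exponential moment, and excess noise factor $F$, the optimal high-yield penalty is $eF$. That of TR measurement is $F$.

### B. Outline

Section II defines the measurement models and states two lemmas. Sections III, IV, and V treat continuous-time, discrete-time, and indirect measurement. Section VI discusses the scope of the results. The longer derivations are in the appendices.

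## II. Measurement Models and Basic Analyses

### A. Physical Abstraction

We use the abstraction of [2]. Ions arrive as a Poisson process, and their number is $M\sim\mathrm{Poisson}(\lambda)$ with $\lambda$ known. Ion $i$ produces a burst of $X_i\sim\mathrm{Poisson}(\eta)$ SEs, independently of everything else. The total count is $Y=\sum_{i\le M}X_i$.

When the dwell time is divided into $n$ subacquisitions of dose $\delta=\lambda/n$, we write $M_k$ and $Y_k$ for the ion and SE counts in subacquisition $k$.

### B. Measurement Models

A *response* is a real function $f$ with $f(0)=0$. It may depend on neither $\eta$ nor $\lambda$. Let $G$ be an independent standard normal variable, and fix any $\sigma>0$. The instrument reports one number $S$.

- *Continuous time (CT):* $S=\sum_{i=1}^M f(X_i)+\sigma G$.
- *Discrete time (DT):* $S=\sum_{k=1}^n f(Y_k)+\sigma G$, with $\delta$ fixed.
- *Indirect:* $S=\sum_{i=1}^M f(V_i)+\sigma G$, where the pulse height $V_i$ is a sum of $X_i$ independent copies of a random gain $A$.

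In each model, let $Z$ denote one summand and define

$$
u(\eta)=\mathrm E_\eta[Z],\qquad N=\big(\mathrm E_\eta[Z^2]\big)^{1/2}.
$$

We assume $N<\infty$ for every $\eta$. Limits in $\lambda$ are taken along integers, or along multiples of $\delta$ in the DT model.

The noise and the fixed response prevent two numbers from being stored in the digits of one. For example, with $\sigma=0$, the CT response $x+\sqrt2\,\mathbb 1_{\{x>0\}}$ would reveal both $Y$ and the event count.

### C. Fisher Information

For any group of $m$ ions producing $y$ SEs, the likelihood ratio of yield $\eta'$ to yield $\eta$ is

$$
\Lambda=(\eta'/\eta)^{y}e^{-m(\eta'-\eta)}, \tag{2}
$$

and the score is $y/\eta-m$. Ion and SE counts have all exponential moments. Hence $u(\eta')=\mathrm E_\eta[Z\Lambda]$ is an entire function of $\eta'$ with $u(0)=0$, and $u'(\eta)$ is the covariance of $Z$ with the score.

Differentiating the density of $S$ in the same way shows that its score is $\mathrm E_\eta[Y/\eta-M\mid S]$. In particular, its FI satisfies $\mathcal I_S(\eta;\lambda)\le\lambda/\eta$.

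The following conditional limit theorem is of a classical type (cf. [12]). Appendix A proves the version we need.

**Lemma 1.** *Let $(Z_k,T_k)$ be i.i.d. square-integrable pairs with $\mathrm E[T_1]=0$ and $\operatorname{var}(Z_1)>0$. Let $S_n=\sum_{k\le n}Z_k+\sigma G$ and $\beta=\operatorname{cov}(Z_1,T_1)/\operatorname{var}(Z_1)$. Then*

$$
\Big\|\,\mathrm E\Big[\sum_{k\le n}T_k\,\Big|\,S_n\Big]-\beta\,(S_n-\mathrm E[S_n])\Big\|_2=o(\sqrt n).
$$

Take $Z_k$ to be the output of block $k$ and $T_k$ its score. The blocks are subacquisitions in the DT model and intervals of unit dose in the other models. A unit-dose block has output variance $N^2$, and its covariance with the score is $u'$. The penalty is therefore

$$
R_f(\eta):=\lim_{\lambda\to\infty}\frac{\lambda/\eta}{\mathcal I_S(\eta;\lambda)}=
\begin{cases}
\dfrac{N^2}{\eta\,u'(\eta)^2}, & \text{CT and indirect};\\[3mm]
\dfrac{\delta\operatorname{var}(Z)}{\eta\,u'(\eta)^2}, & \text{DT},
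\end{cases} \tag{3}
$$

with $R_f=\infty$ where $u'=0$.

The penalty limits the mean-squared error (MSE) of every estimator, biased or not. For any open interval $J\subset(0,\infty)$ and any sequence of estimators based on $S$,

$$
\liminf_{\lambda\to\infty}\ \sup_{\eta\in J}\frac{\lambda}{\eta}\,\mathrm{MSE}(\eta)\ \ge\ \sup_{\eta\in J}R_f(\eta). \tag{4}
$$

To see this, take a smooth prior density $\mu$ with compact support in $J$ and finite FI $\mathcal I(\mu)$. The van Trees inequality [13] bounds the Bayes MSE below by $1/(\mathcal I(\mu)+\int\mathcal I_S\,\mu\,d\eta)$. By dominated convergence, $\lambda$ times this bound tends to $1/\int\mu/(\eta R_f)\,d\eta$. Fatou's lemma shows that $R_f$ is lower semicontinuous, so concentrating $\mu$ near any point of $J$ gives (4).

Conversely, suppose $u'$ does not vanish on $J$. Solving $u(\widehat\eta)=S/\lambda$, or $u(\widehat\eta)=S/n$ in the DT model, gives an asymptotically normal estimator with variance $\eta R_f/\lambda$ by the delta method.

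### D. A Differential Inequality

All our lower bounds use the following finite-interval form of the $1/e$ criterion. It is proved in Appendix B.

**Lemma 2.** *Let $q,\tau>0$ and $\ell>\pi\tau$. Let $v$ be positive, nondecreasing, and continuously differentiable on a closed interval of length $\ell$. Suppose that $v'(\theta)\ge q\,v(\theta+\tau)$ whenever $\theta$ and $\theta+\tau$ lie in the interval. Then*

$$
(eq\tau)^{-2}\ \ge\ 1-\pi^2\tau^2/\ell^2 .
$$

*The same conclusion holds for nonincreasing $v$ with $-v'(\theta)\ge q\,v(\theta-\tau)$. If either set of hypotheses holds on a half-line, then $q\tau\le1/e$.*

## III. Continuous-Time Measurement

At a single yield $\eta_0$, substitution in (3) shows that the response $(x-\eta_0)\mathbb 1_{\{x>0\}}$ attains $R_{\rm TR}(\eta_0)$. The difficulty is to serve many yields with one response.

### A. An Explicit Response

A heuristic suggests the right shape. At high yield, $\xi=(X_1-\eta)/\sqrt\eta$ is nearly standard normal. A response locally proportional to $e^{b\xi}$ then has penalty near $e^{b^2}/b^2$, which is smallest at $b=\pm1$. Having $b=1$ at every yield calls for growth like $e^{2\sqrt x}$.

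The following sequence has this kind of growth and can be analyzed exactly:

$$
f_\star(x)=\sum_{k=1}^{x}\binom xk\frac1{(k-1)!}. \tag{5}
$$

Its first values are $0,\ 1,\ 3,\ 13/2,\ 73/6$. For $x\ge1$, it equals the Laguerre polynomial value $L^{(1)}_{x-1}(-1)$.

Below, $I_m$ denotes the modified Bessel function, evaluated at $2\sqrt\eta$ unless an argument is shown, and $I_{-1}=I_1$.

**Theorem 1.** *In the CT model, for every $\eta>0$,*

$$
R_{f_\star}(\eta)=\sum_{k=0}^\infty\frac1{k!}\Big(\frac{I_{k-1}}{I_0}\Big)^2<e. \tag{6}
$$

*This penalty increases with $\eta$ and equals $e\,(1-1/(2\sqrt\eta)+O(1/\eta))$ as $\eta\to\infty$.*

*Proof.* Since $f_\star(x)\le2^x$, the second moment is finite. From $\mathrm E\binom{X_1}k=\eta^k/k!$ and termwise differentiation,

$$
u(\eta)=\sum_{k\ge1}\frac{\eta^k}{k!\,(k-1)!}=\sqrt\eta\,I_1,\qquad u^{(k)}(\eta)=\eta^{(1-k)/2}I_{k-1}. \tag{7}
$$

Let $P_\eta$ be the Poisson mass function. The functions $\sqrt{\eta^k/k!}\;\partial_\eta^kP_\eta/P_\eta$, $k\ge0$, are the Charlier polynomials, which form an orthonormal basis of $L^2(P_\eta)$. Thus

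$$
N^2\overset{(a)}=\sum_{k\ge0}\frac{\eta^k}{k!}\,u^{(k)}(\eta)^2\overset{(b)}=\eta\sum_{k\ge0}\frac{I_{k-1}^2}{k!}, \tag{8}
$$

where (a) is Parseval's identity and (b) uses (7). Dividing by $\eta u'^2=\eta I_0^2$ gives the equality in (6).

Put $z=2\sqrt\eta$, and let $t$ have density proportional to $e^{z\cos t}$ on $[-\pi,\pi]$. Then $I_m/I_0=\mathrm E[\cos mt]$, so $0<I_m/I_0<1$ for $m\ne0$. This gives the inequality in (6). Monotonicity follows because each ratio $I_{m+1}(z)/I_m(z)$, $m\ge0$, increases in $z$ [14].

Laplace's method gives $\mathrm E[t^2]=1/z+O(z^{-2})$ and $\mathrm E[t^4]=O(z^{-2})$. Hence $(I_m/I_0)^2=1-m^2/z+O(m^4/z^2)$ uniformly in $m$. The expansion follows from $\sum_k(k-1)^2/k!=e$. ∎

### B. Lower Bound

**Theorem 2.** *In the CT model, every response satisfies*

$$
\limsup_{\eta\to\infty}R_f(\eta)\ge e. \tag{9}
$$

*Moreover, whenever $\pi<\ell\le2\sqrt H-1$,*

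$$
\sup_{0<\eta\le H}R_f(\eta)\ \ge\ e\Big(1-\frac1{2\sqrt H-\ell}-\frac{\pi^2}{\ell^2}\Big). \tag{10}
$$

*Consequently $\min_f\sup_{\eta>0}R_f(\eta)=e$, and as $H\to\infty$,*

$$
\inf_f\sup_{0<\eta\le H}R_f(\eta)=e\Big(1-\frac1{2\sqrt H}+O(H^{-2/3})\Big). \tag{11}
$$

*Proof.* Put $\theta=2\sqrt\eta$ and $v(\theta)=u(\theta^2/4)$, and regard $N$ as a function of $\theta$. Since $v'=\sqrt\eta\,u'$, a finite bound $R_f\le R$ means

$$
|v'(\theta)|\ge R^{-1/2}N(\theta)>0. \tag{12}
$$

For one ion, the likelihood ratio (2) has second moment $\exp((\eta'-\eta)^2/\eta)$. Taking $\eta'=(\theta+\tau)^2/4$ and applying the Cauchy–Schwarz inequality gives

$$
|v(\theta+\tau)|\le N(\theta)\exp\Big[\tfrac12\Big(\tau+\frac{\tau^2}{2\theta}\Big)^2\Big]. \tag{13}
$$

Suppose that (12) holds for all large $\theta$. Then $v$ is eventually strictly monotone. Replacing $f$ by $-f$ if necessary, we may assume that $v$ is eventually positive. By (12) and (13), for any $0<q<(eR)^{-1/2}$,

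$$
|v'(\theta)|\ge q\,v(\theta\pm1)
$$

for both signs and all large $\theta$. Lemma 2 gives $q\le1/e$. Hence $R\ge e$, proving (9).

Now suppose that (12) holds on $(0,L]$, where $L=2\sqrt H$. Since $v(0)=0$, we may assume that $v$ and $v'$ are positive there. Let $\tau=1-1/(2(L-\ell))$. For $\theta\ge L-\ell$, we have $\tau+\tau^2/(2\theta)\le1$. Therefore

$$
v'(\theta)\ge(eR)^{-1/2}\,v(\theta+\tau),\qquad L-\ell\le\theta\le L-\tau.
$$

Lemma 2 gives $R\ge e\tau^2(1-\pi^2\tau^2/\ell^2)$, which implies (10).

Taking $\ell=L^{2/3}$ gives the lower bound in (11). Theorem 1 gives the matching upper bounds. ∎

By (4), these lower bounds apply to every estimator based on $S$.

### C. Performance at Finite Dose

Although $f_\star$ grows quickly, its guarantee does not require a very large dose. Define $\widehat\eta_\star=u^{-1}(\max\{S,0\}/\lambda)$, with $u$ as in (7).

**Proposition 1.** *For $\eta\ge1$, $\lambda\ge\sigma^2$, and $0<\gamma<1$,*

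$$
\mathrm{MSE}(\widehat\eta_\star)\le\frac{e\,\eta}{(1-\gamma)\lambda}+\eta^2e^{-\gamma^2\lambda/12}. \tag{14}
$$

*Proof.* The function $I_0(z)^2-I_1(z)^2$ equals 1 at $z=0$ and has derivative $2I_1(z)^2/z\ge0$. Using this for the $k=0$ term of (8) gives $N^2\le\eta(eI_0^2-1)$. Hence

$$
\operatorname{var}(S)=\lambda N^2+\sigma^2\le e\lambda\eta I_0^2.
$$

Let $Q=S/(\lambda u(\eta))$. The function $u$ is convex. It is also log-concave, because $uu''=I_1^2<I_0^2=u'^2$. Using convexity when $Q\ge1$ and log-concavity when $0<Q<1$,

$$
|\widehat\eta_\star-\eta|\le\frac u{u'}\max\{Q-1,\,-\log Q\}.
$$

We have $-\log Q\le(1-Q)/\sqrt Q$ on $(0,1)$. The event $\{Q\ge1-\gamma\}$ thus contributes at most $\operatorname{var}(S)/((1-\gamma)\lambda^2I_0^2)$ to the MSE. This is at most the first term of (14).

On the complementary event, the error is at most $\eta$. Since $f_\star\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

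$$
\mathrm E[e^{-t(Q-1)}]\le e^{t^2\operatorname{var}(Q)/2},\qquad t\ge0.
$$

Also $\operatorname{var}(Q)\le eI_0(2)^2/(\lambda I_1(2)^2)<6/\lambda$. The Chernoff bound gives the second term. ∎

In particular, the MSE is at most $(e+o(1))\,\eta/\lambda$ uniformly over $1\le\eta\le H$ whenever $\lambda/\log(2H)\to\infty$.

### D. The Number of Ions Remains Unknown

The improvement does not come from an implicit estimate of $M$.

**Proposition 2.** *Use $f_\star$ in the CT model. Let $\eta$ have a smooth prior density $\mu$ with finite FI and compact support in $(0,\infty)$. Then $\mathrm E[\operatorname{var}(M\mid S)]/\operatorname{var}(M)\to1$ as $\lambda\to\infty$.*

*Proof.* Let $g=\mathrm E[M-\lambda\mid S]$, with expectations including the prior. We must show that $\|g\|_2=o(\sqrt\lambda)$.

Put $b=u/u'$. For fixed $\eta$, the variable $(M_k-1)-b\,(Y_k/\eta-M_k)$ in a unit-dose block has covariance $u-bu'=0$ with the block's output. Therefore

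$$
\begin{aligned}
\|g\|_2^2=\mathrm E[g\,(M-\lambda)]
&\overset{(a)}=\mathrm E[g\,b\,(Y/\eta-M)]+o(\sqrt\lambda)\|g\|_2\\
&\overset{(b)}=-\int(\mu b)'\,\mathrm E_\eta[g]\,d\eta+o(\sqrt\lambda)\|g\|_2,
\end{aligned}
$$

where (a) uses Lemma 1 with $\beta=0$ and dominated convergence in $\eta$, and (b) uses the score identity and integration by parts. The integral is $O(\|g\|_2)$ because $\mu$ has finite FI. ∎

### E. Numerical Comparison

Table I evaluates (1) and (6) over the range $1\le\eta\le8$ used for the imaging simulations in [2]. At $\eta=8$, replacing the linear response by $f_\star$ lowers the penalty by a factor of 3.9.

**Table I. High-dose penalties**

| Measurement | Sums stored | $\eta=1$ | $\eta=2$ | $\eta=4$ | $\eta=8$ | $\eta\to\infty$ |
|---|---|---|---|---|---|---|
| Event count [3] | 1 | 4.67 | 23.6 | 732 | $1.1\times10^6$ | $\infty$ |
| Total SE count | 1 | 2 | 3 | 5 | 9 | $\infty$ |
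| Response $f_\star$ | 1 | 1.75 | 1.98 | 2.18 | 2.32 | $e$ |
| Time-resolved [2] | 2 | 1.58 | 1.37 | 1.08 | 1.00 | 1 |

## IV. Discrete-Time Measurement

In the DT model, bursts in the same subacquisition are added before the response is applied. On a compact interval of positive yields, this has little effect when $\delta$ is small enough. Indeed, $\mathrm E[f_\star(Y_k)^2\mid M_k=m]\le e^{3m\eta}$, so the event $\{M_k\ge2\}$ contributes $O(\delta^2)$ to $u$, $u'$, and $N^2$. The DT penalty of $f_\star$ therefore converges to (6) as $\delta\to0$.

At fixed $\delta$ and high yield, the behavior is different. An increasing response amplifies the subacquisitions containing several ions, and an optimal response suppresses them.

Write $p_m=e^{-\delta}\delta^m/m!$. Let $a\in(0,1)$ solve

$$
(1-a)e^a=p_1,\qquad\text{that is,}\quad a=1+W(-\delta e^{-1-\delta}), \tag{15}
$$

where $W$ is the principal branch of the Lambert function.

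**Theorem 3.** *In the DT model with any fixed $\delta>0$,*

$$
\min_f\ \limsup_{\eta\to\infty}R_f(\eta)=e^{\delta+a}. \tag{16}
$$

*The minimum is attained by $f(y)=e^{-2\sqrt{ay}}\,\mathbb 1_{\{y>0\}}$. If $u$ is monotone on $(0,\infty)$, and in particular if $f$ is monotone, then $\limsup_{\eta\to\infty}R_f(\eta)=\infty$.*

For $\delta=0.1$, the value in (16) is about 2.90. It tends to $e$ as $\delta\to0$.

A penalty that is finite at every yield forces $u$ to be monotone. Thus no DT response has bounded penalty on all of $(0,\infty)$, and the optimal response in Theorem 3 is meant for a yield range bounded away from zero.

*Proof of attainment.* Let $\xi=(X-\nu)/\sqrt\nu$ for $X\sim\mathrm{Poisson}(\nu)$. Then

$$
f(X)\le e^{-2\sqrt{a\nu}}e^{2|\xi|},
$$

and each exponential moment of $|\xi|$ is bounded over $\nu\ge1$.

Put $g=e^{2\sqrt{a\eta}}f(Y_1)$. Given $M_1=1$, the central limit theorem and this bound show that $g$ converges, with all moments, to $e^{-\sqrt a\,\xi}$ with $\xi$ standard normal. Given $M_1=m\ge2$, the bound with $\nu=m\eta$ shows that the second moment of $g$ tends to zero uniformly in $m$.

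The variable $\sqrt\eta\,(Y_1/\eta-M_1)$ has second moment $\delta$. It follows that

$$
\mathrm E[g]\to p_1e^{a/2},\qquad \mathrm E[g^2]\to p_1e^{2a},\qquad
\sqrt\eta\,\mathrm E[g\,(Y_1/\eta-M_1)]\to-p_1\sqrt a\,e^{a/2}.
$$

Substitution in (3) gives $R_f\to\delta(e^a-p_1)/(p_1a)$. By (15), this equals $e^{\delta+a}$. ∎

The lower bound and the statement about monotone responses are proved in Appendix C.

## V. Indirect Detection

Suppose that the gain $A$ has a known density, mean 1, and $\mathrm E[e^{t|A|}]<\infty$ for some $t>0$. This includes the Gaussian gain model of [3], [4]. Let $F=\mathrm E[A^2]$. TR measurement now means observing every nonzero pulse height.

**Theorem 4.** *Under these assumptions, the penalty of TR measurement tends to $F$ as $\eta\to\infty$. For a single integrator,*

$$
\min_f\ \limsup_{\eta\to\infty}R_f(\eta)=eF,
$$

*and the minimum is attained by $f(x)=\exp\big(2\sqrt{\max\{x,0\}/F}\big)-1$.*

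*Proof.* Consider one ion, with SE count $X$ and pulse height $V$. Put

$$
\xi=\frac{X-\eta}{\sqrt\eta},\qquad \zeta=\frac{V-\eta}{\sqrt{F\eta}}.
$$

This pair converges in distribution to standard normal variables with correlation $F^{-1/2}$. Each exponential moment of $|\xi|$ and $|\zeta|$ is bounded for large $\eta$.

For the stated response, $g=e^{-2\sqrt{\eta/F}}f(V)$ satisfies $0\le g\le e^{|\zeta|}$, and $g-e^\zeta\to0$ in probability. Hence $\mathrm E[g^2]\to e^2$ and $\mathrm E[g\xi]\to\sqrt{e/F}$. By (3), $R_f=\mathrm E[g^2]/\mathrm E[g\xi]^2\to eF$.

For the other claims, let $\bar\Lambda=\mathrm E_\eta[\Lambda\mid V]$ be the likelihood ratio of $V$. Appendix D shows that

$$
\mathrm E_\eta[\bar\Lambda^2]\to e^{h^2}\qquad\text{when }\eta'=\eta+(h+o(1))\sqrt{F\eta}. \tag{17}
$$

For an arbitrary response, put $\theta=2\sqrt{\eta/F}$ and $v(\theta)=u(F\theta^2/4)$. A bound $R_f\le R$ gives $|v'|\ge\sqrt{F/R}\,N$. Equation (17) with $h=\pm1$ gives $|v(\theta\pm1)|\le(\sqrt e+o(1))N(\theta)$. The proof of (9) now yields $R/F\ge e$.

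Finally, the observed marked Poisson process has FI

$$
\lambda\,\mathrm E\big[\mathrm E[X/\eta-1\mid V]^2\,\mathbb 1_{\{V\ne0\}}\big]
=\frac\lambda\eta\Big(\|\mathrm E[\xi\mid V]\|_2^2-\eta e^{-\eta}\Big).
$$

For $\eta'=\eta+h\sqrt{F\eta}$ with $h>0$, direct calculation gives

$$
\|\Lambda-1-h\sqrt F\,\xi\|_2^2=e^{Fh^2}-1-Fh^2=O(h^4).
$$

Conditioning on $V$ gives $h\sqrt F\,\|\mathrm E[\xi\mid V]\|_2=\|\bar\Lambda-1\|_2+O(h^2)$, uniformly in $\eta$. Let $\eta\to\infty$ using (17), and then let $h\to0$. We obtain $\|\mathrm E[\xi\mid V]\|_2^2\to1/F$, as required. ∎

## VI. Conclusion

The gain from TR measurement in [2] has two parts. Acting nonlinearly on separate bursts reduces the high-dose penalty from $1+\eta$ to a constant, without making the number of ions estimable. Storing a second sum gives a further factor of exactly $e$ in the worst case over yields. The same factor appears at high yield under random detector gain.

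The single integrator still needs a known dose and a front end fast enough to separate most bursts. The lower bounds concern a response that stays fixed as dose grows, and they are sharp for wide ranges of yield. They do not identify the best response on a short range such as $[1,8]$. At very low yield, $f_\star$ has penalty $1+3\eta/2+O(\eta^2)$, slightly worse than the linear response.

## Appendix A: Proof of Lemma 1

Assume without loss of generality that $\mathrm E[Z_1]=0$. Put $D_k=T_k-\beta Z_k$ and $D=\sum_{k\le n}D_k$. Then $\mathrm E[D_1]=\mathrm E[D_1Z_1]=0$, and

$$
\sum_{k\le n}T_k=\beta S_n-\beta\sigma G+D.
$$

We must show that $\|\mathrm E[D\mid S_n]\|_2=o(\sqrt n)$. The variables $D^2/n$ are uniformly integrable, by the central limit theorem and constancy of their means. By Jensen's inequality, so are the variables $\mathrm E[D\mid S_n]^2/n$. It therefore suffices to prove the estimate in $L^1$.

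Let $r_n(x)$ be $\mathrm E[D\mid S_n=x]$ times the density of $S_n$ at $x$. Its Fourier transform is

$$
\widehat r_n(t)=n\,e^{-\sigma^2t^2/2}\,\psi(t)\,\chi(t)^{n-1},
\qquad \chi(t)=\mathrm E[e^{itZ_1}],\quad\psi(t)=\mathrm E[D_1e^{itZ_1}].
$$

Define

$$
d(t)=1-|\chi(t)|^2=\tfrac12\mathrm E\big|e^{it(Z_1-Z_2)}-1\big|^2.
$$

The second expression shows that $\sqrt d$ is even and subadditive. Since $\operatorname{var}(Z_1)>0$, there are $c,t_0>0$ such that $\sqrt{d(t)}\ge c|t|$ for $|t|\le t_0$. The Cauchy–Schwarz inequality gives $|\psi|\le\|D_1\|_2\sqrt d$. The two orthogonality relations give $\psi(t)=o(t)$ as $t\to0$.

Let $J$ be a closed interval of length $t_0$, and let $t_J$ minimize $d$ on $J$. For $t\in J$,

$$
c|t-t_J|\le\sqrt{d(t-t_J)}\le2\sqrt{d(t)}.
$$

For $n\ge2$, it follows that

$$
n|\psi(t)||\chi(t)|^{n-1}\le Cn\sqrt{d(t)}\,e^{-nd(t)/4}\le C'\sqrt n\,e^{-nc^2(t-t_J)^2/32}.
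$$

The integral of the left side over $J$ is thus bounded uniformly in $J$ and $n$.

For each fixed $J$, this integral tends to zero. If $d(t_J)>0$, the decay is exponential. If $d(t_J)=0$, then $e^{it_JZ_1}$ is almost surely constant, so $|\psi|$ and $|\chi|$ are unchanged by translation by $t_J$. The integral is then at most

$$
\int_{|t|\le t_0}n|\psi(t)|\,e^{-nc^2t^2/4}\,dt,
$$

which tends to zero because $\psi(t)=o(t)$.

Tile the line by such intervals. The Gaussian factor permits dominated convergence in the sum over tiles. Hence $\|\widehat r_n\|_1\to0$, and so $\|r_n\|_\infty\to0$. For any $K>0$,

$$
\|\mathrm E[D\mid S_n]\|_1\le2K\sqrt n\,\|r_n\|_\infty+\|D\|_2\,\mathrm P(|S_n|>K\sqrt n)^{1/2}
=o(\sqrt n)+O(\sqrt n/K).
$$

Letting $K\to\infty$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We use a Sturm-type comparison with a solution of the adjoint equation, a standard method in oscillation theory. By translation and reflection, it suffices to treat nondecreasing $v$ on $[0,\ell]$.

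Put $\omega=\pi/\ell$ and $\varphi=\omega\tau<1$, and define

$$
w(\theta)=e^{-\theta\omega\cot\varphi}\sin\omega\theta,\qquad q_0=\frac{\omega}{\sin\varphi}\,e^{-\varphi\cot\varphi}.
$$

Differentiation gives $-w'(\theta)=q_0\,w(\theta-\tau)$. Then

$$
q\int_\tau^\ell w(\theta-\tau)v(\theta)\,d\theta
\overset{(a)}\le\int_0^\ell wv'\,d\theta
\overset{(b)}=q_0\int_0^\ell w(\theta-\tau)v(\theta)\,d\theta
\overset{(c)}\le q_0\int_\tau^\ell w(\theta-\tau)v(\theta)\,d\theta,
$$

where (a) uses the hypothesis and $w,v'\ge0$ on $[0,\ell]$; (b) is integration by parts with $w(0)=w(\ell)=0$; and (c) uses $w\le0$ on $[-\tau,0]$. Hence $q\le q_0$.

The standard series for $\log(\sin\varphi/\varphi)$ and $\varphi\cot\varphi$ give

$$
-2\log(eq_0\tau)=-\sum_{k\ge1}c_k\frac{\varphi^{2k}}k,\qquad c_k=\frac{2(2k+1)}{\pi^{2k}}\sum_{j\ge1}j^{-2k}.
$$

Here $c_1=1$ and $c_k<1$ for $k\ge2$. The right side is therefore at least $\log(1-\varphi^2)$, which proves the lemma. ∎

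## Appendix C: Lower Bound for Discrete-Time Measurement

Put $\theta=2\sqrt\eta$. Let $v(\theta)$, $s(\theta)$, and $N(\theta)$ be the mean, standard deviation, and root mean square of $f(Y_1)$. Let $U(\theta)$ be the mean of $f$ under $\mathrm{Poisson}(\theta^2/4)$. Then

$$
v(\theta)=\sum_{m\ge1}p_m\,U(\sqrt m\,\theta). \tag{18}
$$

Suppose that $R_f\le R<\infty$ at all large yields. By (3), for large $\theta$,

$$
|v'(\theta)|\ge c\,s(\theta)>0,\qquad c=\sqrt{\delta/R}. \tag{19}
$$

As before, we may assume that $v$ is eventually positive and strictly monotone. Below, $\theta$ is large and $C$ denotes constants independent of $\theta$.

### A. Preliminary Estimates

The Cauchy–Schwarz inequality gives three estimates:

$$
N(\theta)\le e^{\delta/2}s(\theta), \tag{20}
$$

$$
|U(\sqrt m\,\theta)|\le N(\theta)/\sqrt{p_m}, \tag{21}
$$

$$
|v(\theta')|+|U(\theta')|\le CN(\theta)\qquad\text{for }|\theta'-\theta|\le1. \tag{22}
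$$

For (20), $f(0)=0$ implies $v^2\le(1-e^{-\delta})N^2$. For (21), restrict to the event $\{M_1=m\}$.

For (22), note that $(\eta'-\eta)^2/\eta\le2$ when $\theta\ge2$. The likelihood ratio (2) thus has second moment at most $e^2$ for one ion, and at most $\exp(\delta(e^2-1))$ for a subacquisition. Also $\mathrm E[f(Y_1)^2\mid M_1=1]\le N^2/p_1$.

By (19), (20), and (22), there is $c_1>0$ such that

$$
|v'(\theta)|\ge c_1v(\theta')\qquad\text{for }|\theta'-\theta|\le1. \tag{23}
$$

Taking $\theta'=\theta$ and integrating gives

$$
\frac{v(\sqrt2\,\theta)}{v(\theta)}\to
\begin{cases}\infty,&v\text{ increasing};\\0,&v\text{ decreasing}.\end{cases} \tag{24}
$$

Inequality (23) also limits how fast $v$ changes. If $v$ is increasing, then

$$
v(\theta+\tfrac12)\ge\int_\theta^{\theta+1/2}v'(t)\,dt\ge\tfrac12c_1\,v(\theta+1).
$$

The reflected inequality holds if $v$ is decreasing. Thus $v$ changes by a bounded factor over any interval of length 2. Since $N\le C|v'|$ by (19) and (20),

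$$
\int_\theta^{\theta+2}\frac{N(t)}{v(t)}\,dt\le C\,\Big|\log\frac{v(\theta+2)}{v(\theta)}\Big|\le C. \tag{25}
$$

### B. The Increasing Case Is Impossible

By (25), the integral of $N(t)/v(t)+N(\sqrt2\,t)/v(\sqrt2\,t)$ over $[\theta,\theta+1]$ is bounded by a constant $K$. There are therefore arbitrarily large $t$ at which both ratios are at most $K$.

Choose $m_0$ with $K\,\mathrm P(M_1>m_0)^{1/2}\le1/2$. At each such $t$,

$$
\begin{aligned}
v(\sqrt2\,t)&\overset{(a)}\le\sum_{m=1}^{m_0}p_m\,|U(\sqrt{2m}\,t)|+N(\sqrt2\,t)\,\mathrm P(M_1>m_0)^{1/2}\\
&\overset{(b)}\le K\,v(t)\sum_{m=1}^{m_0}\frac{p_m}{\sqrt{p_{2m}}}+\tfrac12\,v(\sqrt2\,t),
\end{aligned}
$$

where (a) uses (18) and the Cauchy–Schwarz inequality, and (b) uses (21). Hence $v(\sqrt2\,t)\le Cv(t)$. By (24), $v$ cannot be increasing.

If $u$ is monotone on $(0,\infty)$, then $|u|$ is nondecreasing because $u(0)=0$. This is the case just excluded, so no finite $R$ exists. A monotone $f$ has monotone $u$, since $Y_1$ is stochastically increasing in $\eta$. This proves the last statement of Theorem 3.

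### C. The Decreasing Case

By (22), (25), and monotonicity,

$$
|U(\theta)|\le C\int_\theta^{\theta+1}N(t)\,dt\le Cv(\theta).
$$

The terms with $m\ge2$ in (18) are therefore bounded in total by $Cv(\sqrt2\,\theta)$, which is $o(v(\theta))$ by (24). Thus

$$
p_1U(\theta)=(1+o(1))\,v(\theta). \tag{26}
$$

Let $\tau=\sqrt a$. Let $T=\Lambda\,\mathbb 1_{\{M_1=1\}}$, where $\Lambda$ is the likelihood ratio for $\eta'=(\theta-\tau)^2/4$. By (15) and (26),

$$
\operatorname{var}(T)\to p_1e^a-p_1^2=p_1ae^a,
$$

$$
\operatorname{cov}(f(Y_1),T)=p_1U(\theta-\tau)-p_1v(\theta)=(1+o(1))\big(v(\theta-\tau)-p_1v(\theta)\big).
$$

The last step uses $v(\theta-\tau)-p_1v(\theta)\ge(1-p_1)\,v(\theta-\tau)$.

Combine (19) with $s\ge\operatorname{cov}(f(Y_1),T)/\sqrt{\operatorname{var}(T)}$. For every $0<\kappa<c/\sqrt{p_1ae^a}$ and all large $\theta$,

$$
-v'(\theta)\ge\kappa\,\big(v(\theta-\tau)-p_1v(\theta)\big).
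$$

The positive decreasing function $\widetilde v(\theta)=e^{-\kappa p_1\theta}v(\theta)$ then satisfies

$$
-\widetilde v\,'(\theta)\ge\kappa e^{-\kappa p_1\tau}\,\widetilde v(\theta-\tau).
$$

Writing $x=\kappa\tau$, Lemma 2 gives

$$
xe^{-p_1x}\le1/e\qquad\text{for all }0<x<c/\sqrt{p_1e^a}.
$$

By (15), the left side equals $1/e$ at $x=e^{-a}$ and has positive derivative there. Hence $c/\sqrt{p_1e^a}\le e^{-a}$. It follows that

$$
R=\frac\delta{c^2}\ge\frac{\delta e^a}{p_1}=e^{\delta+a}.
$$

This completes the proof of Theorem 3. ∎

## Appendix D: Proof of (17)

Prokhorov's theorem [15] states that standardized sums of i.i.d. finite-variance variables converge to the normal law in total variation if their common law has a nonzero absolutely continuous component.

At yield $\eta$, the pulse height is a sum of $\lfloor\eta\rfloor$ independent pulse heights at yield 1 and an independent remainder bounded in $L^2$. The theorem applies because $A$ has a density. The rescaled remainder tends to zero in probability and does not affect the limit. Thus the law of $\zeta=(V-\eta)/\sqrt{F\eta}$ converges in total variation to $\mathcal N(0,1)$ under $\eta$, and likewise to $\mathcal N(h,1)$ under $\eta'$.

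The density ratio of these limits is $e^{h\zeta-h^2/2}$, which is bounded on compact sets. Hence, for every $K$,

$$
\mathrm E_\eta\Big[\,\big|\bar\Lambda-e^{h\zeta-h^2/2}\big|\,\mathbb 1_{\{|\zeta|\le K\}}\Big]\to0.
$$

So $\bar\Lambda$ converges in distribution to $e^{hG-h^2/2}$.

With $\varepsilon=\eta'/\eta-1=O(\eta^{-1/2})$, Jensen's inequality gives

$$
\mathrm E_\eta[\bar\Lambda^3]\le\mathrm E_\eta[\Lambda^3]=\exp\big(\eta(3\varepsilon^2+\varepsilon^3)\big)=O(1).
$$

Thus $\bar\Lambda^2$ is uniformly integrable, and its mean converges to $\mathrm E[e^{2hG-h^2}]=e^{h^2}$. ∎
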